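\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\MTP}{\ensuremath{\mathrm{MTP}_2}}

\title{Exchangeable P\'olya urn sequences with\\ history-dependent reinforcement}
\author{Claude}
\date{Autonomous unpublished manuscript}

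\begin{document}
\maketitle

\begin{abstract}
Sariev and Savov showed that an exchangeable urn whose reinforcement is a function of the last color drawn must reinforce along the atoms of a $\sigma$-algebra. We ask which priors can be sampled from an urn of initial mass $\theta$ when the unit mass added after each draw may depend on the whole sample. For priors on densities and $\theta>0$ we give a complete answer: the random density, multiplied by an independent Gamma$(\theta)$ variable, must be multivariate totally positive of order two, and this is also sufficient. With finitely many colors, these are the priors of exchangeable measure-valued P\'olya sequences, reweighted by a scale-invariant log-supermodular function. With a continuum of colors, an exchangeable urn can smooth, but only up to Brownian regularity. The logistic Brownian motion prior is an urn, whereas an urn with positive densities that are H\"older of order greater than $1/2$ is i.i.d. On any Polish space, we also show that the urn weights $1/(\theta+n)$ are the smallest with which an exchangeable sequence can learn.
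\end{abstract}

\section{Introduction}

The urn of Blackwell and MacQueen \cite{BM} generates a sample from the Dirichlet process by adding one ball of the observed color after each draw. A balanced \textit{measure-valued P\'olya sequence} (MVPS) spreads the added ball over several colors according to a probability kernel $R$, so that
\begin{equation}\label{eq:mvps}
\PP(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\frac{\theta\nu(\cdot)+\sum_{i=1}^nR_{X_i}(\cdot)}{\theta+n},
\end{equation}
where $\nu$ is the law of $X_1$. Extending results of Regazzini \cite{Reg} and Lo \cite{Lo}, Sariev and Savov \cite{SS} proved that an exchangeable sequence obeys \eqref{eq:mvps} as soon as its predictive distributions are mixtures, with constant weights, of $\nu$ and $n^{-1}\sum_iR_{X_i}$.

Although \eqref{eq:mvps} resembles a kernel estimator, exchangeability leaves it no room to smooth. The sequence is exchangeable if and only if $R$ is a conditional distribution for $\nu$ given a $\sigma$-algebra \cite{BDLPR,SS2}, and the directing random measure is then a random histogram \cite{CSS}. The bins do not overlap, and an observation carries no special information about the bins next to its own.

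Two assumptions are combined in \eqref{eq:mvps}. One is the urn mechanism: a unit of mass is added at each step and nothing is removed. The other is that the added mass is determined by the last color alone. In this paper we keep the first and drop the second. We ask which exchangeable sequences satisfy
\begin{equation}\label{eq:urn}
P_n(\cdot):=\PP(X_{n+1}\in\cdot\mid X_1,\ldots,X_n)=\frac{\theta\nu(\cdot)+\sum_{i=1}^nR_i(\cdot)}{\theta+n},
\end{equation}
where each $R_i$ is a probability measure that may depend on $(X_1,\ldots,X_i)$ in any way. As a postulate about learning, \eqref{eq:urn} says that an observation counts against an event only through dilution: the $n$th observation multiplies each predictive probability by at least $1-1/(\theta+n)$. The class is larger than that of MVPSs. For instance, the two-parameter Poisson-Dirichlet sequence with discount $\sigma\in(0,1)$ \cite{Pit} satisfies \eqref{eq:urn} with $R_n=\sigma\nu+(1-\sigma)\delta_{X_n}$ if $X_n$ is a new color, and $R_n=\delta_{X_n}$ otherwise.

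The question also bears on recursive prediction. Rule \eqref{eq:urn} is the case $\alpha_n=1/(\theta+n)$ of
\begin{equation}\label{eq:recursion}
P_n=(1-\alpha_n)P_{n-1}+\alpha_nR_n.
\end{equation}
Updates of this form, with particular choices of $R_n$, are used as substitutes for Bayesian density estimation \cite{HMW,FP,FHW,BDLPR2}, at the price of giving up exchangeability. We determine when some choice of $R_n$ makes the update exact. The general conditions for exchangeability of a predictive rule in \cite{FLR} apply to \eqref{eq:urn}, but they do not identify the priors.

Our main result, Theorem \ref{thm:main}, treats all priors on densities, with no regularity assumptions. If $f$ is the random density and $G$ is an independent Gamma$(\theta)$ variable, then \eqref{eq:urn} holds if and only if the finite-dimensional distributions of $Gf$ are multivariate totally positive of order two (\MTP). It follows that some exchangeable urns do smooth: the logistic Brownian motion prior, a member of the class introduced in \cite{Leo,Lenk}, is one. It also follows that no urn with positive densities can be smoother, unless it is i.i.d.\ (Theorem \ref{thm:rough}).

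The proof draws on the theory of positive dependence. In point process language, \eqref{eq:urn} says that the Cox process directed by $Gf$ has an increasing conditional intensity. That condition is studied in \cite{BF,GK}, and conditional intensities are linked to sufficientness postulates in \cite{RZ}. Given this observation, the sufficiency of total positivity follows from standard facts \cite{KR}. The new part is necessity, which uses the fact that the total mass $G$ is gamma distributed and independent of $f$. We also use an idea from discrete convex analysis \cite{Mur}, namely that supermodularity and translation invariance together imply concavity; see \cite{RSTU} for its use in density estimation. To our knowledge, the priors satisfying \eqref{eq:urn} have not been characterized before, even for finitely many colors.

Section \ref{sec:model} sets up notation and defines the model. Section \ref{sec:results} states the main theorem, followed by results on the weights in \eqref{eq:recursion}, on regularity, on $k$-color urns and on priors without densities. All proofs are in Section \ref{sec:proofs}.

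\section{The model}\label{sec:model}

\subsection{Preliminaries}

Throughout, $(X_n)_{n\geq1}$ is an exchangeable sequence in a Polish space $\X$, with directing random measure $\tP$, marginal distribution $\nu=P_0$ and predictive distributions $P_n$. We write $\mu(g)=\int g\,d\mu$.

The prior is \textit{dominated} if $\tP\ll\lambda$ a.s.\ for some fixed probability measure $\lambda$. We may and do take $\lambda$ equivalent to $\nu$. We denote by $f(x)$ a finite version of $d\tP/d\lambda$ that is a measurable function of $(\tP,x)$. Then $0<\E f(x)<\infty$ for $\lambda$-a.e.\ $x$. For $z\in\X^k$ we put $f(z)=(f(z_1),\ldots,f(z_k))$.

On $\R^k$, the operations $\vee$, $\wedge$, $|\cdot|$, $\log$ and $\exp$ act coordinatewise, $\one=(1,\ldots,1)$, and $e_1,\ldots,e_k$ is the standard basis. A function $\phi\geq0$ is \textit{log-supermodular} if $\phi(a)\phi(b)\leq\phi(a\vee b)\phi(a\wedge b)$ for all $a,b$. For a positive function on a product of integer intervals, telescoping shows that it is enough to check this for $a=c+e_i$, $b=c+e_j$ with $i\ne j$. A Borel measure $M$ on $\R^k$, finite on compact sets, is \MTP\ if
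\begin{equation}\label{eq:mtp}
M(A)M(B)\leq M(A\vee B)M(A\wedge B)\qquad\mbox{for all compact }A,B,
\end{equation}
where $A\vee B=\{a\vee b:a\in A,b\in B\}$, and similarly for $A\wedge B$. This form of the definition does not require a density, see \cite{CMS}. A random vector is \MTP\ if its law is.

We use three results from the literature.
\begin{itemize}
\item[(F1)] \textit{Four functions theorem} \cite{AD}, \cite[Theorem 2.1]{KR}. Let $\pi$ be a product of $k$ $\sigma$-finite measures on $\R$. If non-negative Borel functions satisfy $\phi_1(a)\phi_2(b)\leq\phi_3(a\vee b)\phi_4(a\wedge b)$ for all $a,b$, then $\pi(\phi_1)\pi(\phi_2)\leq\pi(\phi_3)\pi(\phi_4)$.
\item[(F2)] \textit{Log-concave laws} \cite{Bor1,Bor2}. A law on $\R^k$ is log-concave if and only if it has a log-concave density on the affine hull of its support. This class is closed under linear maps and weak limits. Its members have finite moments and convex supports, and their densities are positive and continuous on the relative interior of the support.
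\item[(F3)] \textit{Carbery-Wright inequality} \cite[Theorem 8]{CW}. There is a universal constant $C$ such that $\PP(\|Z\|_2^2\leq t\,\E\|Z\|_2^2)\leq C\sqrt t$ for all $t>0$ and all log-concave vectors $Z$, of any dimension, with $\E\|Z\|_2^2>0$.
\end{itemize}

\subsection{Exchangeable urns}

For $\theta\geq0$, we call the exchangeable sequence $(X_n)_{n\geq1}$ a \textit{$\theta$-urn} if \eqref{eq:urn} holds for every $n\geq1$. The reinforcement is necessarily $R_n=(\theta+n)P_n-(\theta+n-1)P_{n-1}$, a signed measure of total mass one. Hence the sequence is a $\theta$-urn if and only if, for every $n\geq1$,
\begin{equation}\label{eq:U}\tag{$U_{n,\theta}$}
(\theta+n)P_n\geq(\theta+n-1)P_{n-1}\qquad\mbox{a.s., as measures on }\X.
\end{equation}
A $\theta$-urn is a $\theta'$-urn for every $\theta'\in[0,\theta]$. The weakest requirement is therefore $\theta=0$, which says that $P_n=n^{-1}\sum_{i\leq n}R_i$. Given $X_1,\ldots,X_N$, the remainder of a $\theta$-urn is a.s.\ a $(\theta+N)$-urn.

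\section{Results}\label{sec:results}

When $f$ is strictly positive, define for $z\in\X^k$ a measure on $\R^k$ by
\[\Lambda_z(A):=\int_\R\PP\bigl(\log f(z)+c\one\in A\bigr)\,dc.\]
It is finite on compact sets. It depends only on the ratios $f(z_i)/f(z_j)$, so the normalizing constant of $f$ plays no role in it.

\begin{theorem}\label{thm:main}
Let $(X_n)_{n\geq1}$ be exchangeable with a dominated prior.
\begin{enumerate}
\item[(a)] Let $\theta>0$, and let $G\sim\textnormal{Gamma}(\theta,1)$ be independent of $f$. Then $(X_n)_{n\geq1}$ is a $\theta$-urn if and only if
\[\bigl(Gf(z_1),\ldots,Gf(z_k)\bigr)\]
is \MTP\ for every $k$ and $\lambda^k$-a.e.\ $z$.
\item[(b)] Let $f$ be strictly positive. Then $(X_n)_{n\geq1}$ is a $0$-urn if and only if $\Lambda_z$ is \MTP\ for every $k$ and $\lambda^k$-a.e.\ $z$.
\end{enumerate}
\end{theorem}

\begin{example}[Logistic Gaussian priors]\label{ex:gauss}
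Let $\lambda$ be Lebesgue measure on $[0,1]$ and $f=e^W/\lambda(e^W)$, where $W$ is a continuous Gaussian process. Assume that $(W(z_j)-W(z_1))_{2\leq j\leq k}$ is non-degenerate for distinct $z_1,\ldots,z_k$. Then $\Lambda_z$ has a density proportional to
\[\exp\Bigl(-\frac12\sum_{i<j}c_{ij}(u_i-u_j)^2+\sum_jb_ju_j\Bigr)\]
for unique real coefficients $c_{ij}(z)$ and $b_j(z)$. By Theorem \ref{thm:main}(b) and Lemma \ref{lem:mtp} below, the sequence is a $0$-urn if and only if all $c_{ij}(z)$ are non-negative for a.e.\ $z$.

For Brownian motion and $z_1<\cdots<z_k$, we have $c_{i,i+1}=1/(z_{i+1}-z_i)$, and the other $c_{ij}$ vanish. So under this prior, \textit{$n$ times the Bayes estimate of the density increases with $n$}, and the estimate is exactly an average of $n$ probability densities, the $i$th of which is fixed at time $i$. Its posterior after $N\geq\theta$ observations is a $\theta$-urn with the same path regularity.
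\end{example}

\subsection{The weights}

Theorem 3.1 of \cite{SS} shows that, for a fixed kernel, exchangeability dictates the weights in \eqref{eq:mvps}. The next result is a counterpart for arbitrary reinforcement. It does not require domination.

\begin{theorem}\label{thm:weights}
Let $(X_n)_{n\geq1}$ be exchangeable and satisfy \eqref{eq:recursion} for every $n\geq1$, with constants $\alpha_n\in(0,1)$ and random probability measures $R_n$. Put
\[\theta:=\limsup_{n\to\infty}\,(\alpha_n^{-1}-n).\]
If $\theta=+\infty$, the sequence is i.i.d. If $\theta$ is finite, then \eqref{eq:U} holds for every $n$ with $\theta+n>1$. In particular, if $0\leq\theta<\infty$, the sequence is a $\theta$-urn.
\end{theorem}

Thus urns are the exchangeable sequences that revise their predictions downwards as slowly as possible. For example, weights $\alpha_n\sim a/n$ with $a<1$ are compatible only with independence.

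\subsection{Regularity of the random density}

\begin{theorem}\label{thm:rough}
Let $(X_n)_{n\geq1}$ be a $\theta$-urn, $\theta\geq0$, with a dominated prior. Suppose that $\lambda$ has full support and that $f$ is continuous and strictly positive.
\begin{enumerate}
\item[(a)] The function $\rho(x,y):=\operatorname{Var}\log\bigl(f(x)/f(y)\bigr)$ is finite and satisfies the triangle inequality.
\item[(b)] For all $z_0,\ldots,z_m\in\X$ with $\rho(z_0,z_m)>0$ and all $t>0$,
\[\PP\Bigl(\sum_{i=1}^m\log^2\frac{f(z_i)}{f(z_{i-1})}\leq t\,\rho(z_0,z_m)\Bigr)\leq C\sqrt t.\]
\item[(c)] If $\X$ is a convex subset of $\R^d$ and the sequence is not i.i.d., then there is a fixed segment on which, a.s., $f$ is not H\"older continuous of any order greater than $1/2$.
\end{enumerate}
\end{theorem}

For an arbitrary prior, only $\sqrt\rho$ obeys the triangle inequality. The exponent $1/2$ in (c) is sharp for every $\theta$ by Example \ref{ex:gauss}. Positivity cannot be dropped, since an MVPS can have a smooth density that vanishes between its bins.

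\begin{corollary}\label{cor:smooth}
Let $\X\subseteq\R^d$ be convex and let $\lambda$ have full support. Let $(X_n)_{n\geq1}$ be exchangeable but not i.i.d., with a strictly positive density $f$ that is locally H\"older of some order greater than $1/2$. If \eqref{eq:recursion} holds with constants $\alpha_n\in(0,1)$, then $\alpha_n^{-1}-n\to-\infty$.
\end{corollary}

This applies to Dirichlet process location mixtures of normals and to every non-degenerate prior on a family of positive smooth densities. For such models, no choice of $R_n$ makes \eqref{eq:recursion} exact with weights $1/(\theta+n)$.

\subsection{$k$-color urns}

On a finite space the criterion becomes an explicit formula for the prior. The partitions that parameterize $k$-color MVPSs in \cite[Example 3.2]{SS} reappear, now as the only possible degeneracies.

\begin{theorem}\label{thm:finite}
Let $\X=\{1,\ldots,k\}$, $\nu(\{j\})>0$ for all $j$, and $\theta>0$. An exchangeable sequence with marginal $\nu$ is a $\theta$-urn if and only if there exist a partition $D_1,\ldots,D_m$ of $\X$ and a log-supermodular Borel function $h$ on $(0,\infty)^m$, with $h(sy)=h(y)$ for all $s>0$, such that
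\[\tP=\sum_{l=1}^mq_l\,\nu(\cdot\mid D_l)\qquad\mbox{a.s.},\]
where $q=(q_1,\ldots,q_m)$ has density $h$ with respect to the Dirichlet distribution with parameters $(\theta\nu(D_1),\ldots,\theta\nu(D_m))$.
\end{theorem}

\begin{example}[Ordered and smoothed Dirichlet priors]
The exchangeable MVPSs \eqref{eq:mvps} correspond to $h\equiv1$. To construct other urns, one may start from any Dirichlet parameters with sum $\theta$, because changing them multiplies $h$ by a constant times $\prod_ly_l^{b_l}$ with $\sum_lb_l=0$. One may then take
\[h(y)\propto\prod_{i<j}\psi_{ij}\bigl(\log(y_i/y_j)\bigr)\]
with bounded log-concave functions $\psi_{ij}$. Indicators of half-lines give the Dirichlet prior conditioned on $q_1\geq\cdots\geq q_m$. Gaussian functions give priors under which similar colors have similar probabilities.
\end{example}

\subsection{Priors without densities}

Theorem \ref{thm:main} does not cover undominated priors, and for these we have no equally explicit description. We do have the following criterion, which says that urns are the models that retain one half of the Dirichlet conjugacy relation $Q'=(1-B)Q+B\delta_{X_{n+1}}$. Let $\Pi_n$ be the conditional law of $\tP$ given $X_1,\ldots,X_n$.

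\begin{proposition}\label{prop:coupling}
Let $\theta>0$. An exchangeable sequence is a $\theta$-urn if and only if, for every $n\geq0$, a.s.\ there is a coupling of $Q\sim\Pi_n$, $Q'\sim\Pi_{n+1}$ and $B\sim\textnormal{Beta}(1,\theta+n)$ in which $B$ is independent of $Q$ and $Q'\geq(1-B)Q$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We begin with standard properties of \MTP\ measures, see \cite{KR,CMS}. Short proofs are included because we need them for singular and for infinite measures.

\begin{lemma}\label{lem:mtp}
\begin{enumerate}
\item[(a)] A measure that is finite on compact sets and has a log-supermodular density with respect to a product measure is \MTP.
\item[(b)] Weak limits of finite \MTP\ measures are \MTP.
\item[(c)] The image of a finite \MTP\ measure under $y\mapsto(g_1(y_{i_1}),\ldots,g_l(y_{i_l}))$ is \MTP, if each $g_j$ is non-decreasing on an interval carrying the coordinate $y_{i_j}$.
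\item[(d)] Multiplication by $\prod_jg_j(y_j)$, with $g_j\geq0$ continuous, preserves \MTP.
\item[(e)] If $Y$ is \MTP\ and $Y_i,Y_j$ are non-negative or square integrable, then $\E Y_iY_j\geq\E Y_i\,\E Y_j$.
\item[(f)] The support of an \MTP\ measure and its interior $O$ are closed under $\vee$ and $\wedge$. If the measure has a Lebesgue density that is continuous on $O$ and zero elsewhere, then this density is log-supermodular.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from (F1). For (b), let $A^\epsilon$ be the closed $\epsilon$-neighborhood of $A$ in the maximum norm. Then $A^\epsilon\vee B^\epsilon\subseteq(A\vee B)^\epsilon$, and likewise for $\wedge$. Apply \eqref{eq:mtp} to $A^\epsilon,B^\epsilon$, use the portmanteau theorem, and let $\epsilon\downarrow0$. The maps in (c) commute with $\vee$ and $\wedge$, so (c) follows by inner regularity.

For (d), a measure is \MTP\ if and only if its restrictions to all closed cubes are, so we may assume compact support. Round each coordinate down to $\epsilon\mathbb{Z}$. By (c), the resulting mass function is log-supermodular, and it remains so after multiplication by $\prod_jg_j(y_j)$. Now apply (a) and (b).

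For (e), inner regularity and \eqref{eq:mtp} give $\PP(Y_i>s)\PP(Y_j>t)\leq\PP(Y_i>s,Y_j>t)$, which we integrate over $s$ and $t$ (using Hoeffding's covariance formula in the square integrable case). Finally, $(a+Q)\vee(b+Q)=(a\vee b)+Q$ for $Q=[-\epsilon,\epsilon]^k$, and likewise for $\wedge$. This identity and \eqref{eq:mtp}, for small $\epsilon$, give (f).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We treat both parts together, assuming $f>0$ when $\theta=0$. Only integers $n\geq0$ with $\theta+n>0$ are considered. For a measurable $g$ bounded away from $0$ and $\infty$, and $x\in\X^n$, put
\begin{equation}\label{eq:w}
w_g(x):=\Gamma(\theta+n)\,\E\Bigl[\tP(g)^{-\theta-n}\prod_{i=1}^nf(x_i)\Bigr].
\end{equation}
This is a symmetric and $\lambda^n$-integrable function. Write $w$ for $w_g$ with $g\equiv1$, and consider the condition
\begin{equation}\label{eq:star}
w_g(x,y)\,w_g(x,y')\leq w_g(x)\,w_g(x,y,y')\qquad\mbox{for all }n\mbox{ and }\lambda^{n+2}\mbox{-a.e. }(x,y,y').
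\end{equation}
The density of $(X_1,\ldots,X_n)$ is $w/\Gamma(\theta+n)$. Hence $(\theta+n)P_n$ has density $w(x,\cdot)/w(x)$ at $x=(X_1,\ldots,X_n)$. Since the inequality in \eqref{eq:star} is trivial where $w(x,y)=0$, the sequence is a $\theta$-urn if and only if \eqref{eq:star} holds for $g\equiv1$.

\medskip\noindent\textit{Step 1: sufficiency.}
Let $\theta>0$. Then $w(x)=\Gamma(\theta)\,\E\prod_i(Gf(x_i))$. For a.e.\ $(x,y,y')$, the law of $Gf(x,y,y')$ is \MTP. Multiply it by the product of the first $n$ coordinates. By Lemma \ref{lem:mtp}(d) the result is \MTP, and it has finite mass $w(x)/\Gamma(\theta)$. If this mass is zero, both sides of \eqref{eq:star} vanish. Otherwise we normalize and apply Lemma \ref{lem:mtp}(e) to the last two coordinates, which gives \eqref{eq:star} for $g\equiv1$.

Let $\theta=0$. By the strong law of large numbers and Fubini's theorem, for a.e.\ $(x,y,y')$ we can choose $v_1,v_2,\ldots\in\X$ such that $m^{-1}\sum_{l\leq m}f(v_l)\to1$ a.s.\ and every $\Lambda_{(x,y,y',v_1,\ldots,v_m)}$ is \MTP. Multiply this measure by
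\[\exp\Bigl(\sum_{i\leq n}u_i-\epsilon\sum_{i\leq n+2}e^{u_i}-\frac1m\sum_{i>n+2}e^{u_i}\Bigr).\]
The result is \MTP\ and has finite mass $\Gamma(n)\E[D^{-n}\prod_if(x_i)]$, where
\[D:=\epsilon\Bigl(\sum_{i\leq n}f(x_i)+f(y)+f(y')\Bigr)+\frac1m\sum_{l\leq m}f(v_l).\]
Lemma \ref{lem:mtp}(c) and (e), applied to $e^{u_{n+1}}$ and $e^{u_{n+2}}$, give the inequality in \eqref{eq:star} with $D$ in place of $\tP(g)$ in \eqref{eq:w}. Let $m\to\infty$ by bounded convergence, and then $\epsilon\downarrow0$ by monotone convergence. This yields \eqref{eq:star} for $g\equiv1$.

\medskip\noindent\textit{Step 2: if \eqref{eq:star} holds for $g\equiv1$, then it holds for every $g$.}
First, $w>0$ a.e. This is clear if $f>0$. If $\theta>0$, it holds for $n=0,1$ and follows for larger $n$ from \eqref{eq:star} by induction.

Replacing $g$ by $cg$ multiplies both sides of \eqref{eq:star} by the same constant, so we may assume $g\leq1$. Let $d\kappa=(1-g)\,d\lambda$. The series $\Gamma(a)(1-b)^{-a}=\sum_m\Gamma(a+m)b^m/m!$, with $b=\tP(1-g)=\kappa(f)$, gives
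\[w_g(x)=\sum_{m\geq0}\frac1{m!}\int w(x,v)\,\kappa^m(dv).\]
For $v\in\X^m$ and $I\subseteq\{1,\ldots,m\}$, write $v_I=(v_i)_{i\in I}$ and put
\[F(I):=w(x,y,v_I)\,w(x,y',v_{I^c}),\qquad H(I):=w(x,y,y',v_I)\,w(x,v_{I^c}).\]
On multiplying the series, the two sides of \eqref{eq:star} become
\[\sum_{m\geq0}\frac1{m!}\int\sum_IF(I)\,\kappa^m(dv)\qquad\mbox{and}\qquad\sum_{m\geq0}\frac1{m!}\int\sum_IH(I)\,\kappa^m(dv).\]
So it suffices to prove $\sum_IF(I)\leq\sum_IH(I)$ a.e. We use a known way of applying the four functions theorem to complementary pairs, cf.\ \cite{Reu,LS}.

For a.e.\ $(x,y,y',v)$, regard $w(x,\cdot)$ as a function of a subset of the $m+2$ points $y,y',v_1,\ldots,v_m$. It is positive, finite and satisfies the local inequalities \eqref{eq:star}, so it is log-supermodular. For all $I,J$ we therefore have
\begin{align*}
w(x,y,v_I)\,w(x,y',v_J)&\leq w(x,y,y',v_{I\cup J})\,w(x,v_{I\cap J}),\\
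w(x,y,v_{J^c})\,w(x,y',v_{I^c})&\leq w(x,y,y',v_{(I\cap J)^c})\,w(x,v_{(I\cup J)^c}).
\end{align*}
The product of these inequalities is $F(I)F(J^c)\leq H(I\cup J)H((I\cap J)^c)$. By (F1) on $\{0,1\}^m$, we get $(\sum_IF(I))^2\leq(\sum_IH(I))^2$, as required.

\medskip\noindent\textit{Step 3: concentrating $g$ near finitely many points.}
The map $x\mapsto f(x)$, defined where $\E f(x)<\infty$, is measurable with values in the separable space $L^1(\sigma(\tP))$. The image of $\lambda$ under this map is carried by its support. Hence $\lambda$-a.e.\ point $z_0$ satisfies $0<\E f(z_0)<\infty$ and
\[\lambda(B_\epsilon(z_0))>0\quad\mbox{for all }\epsilon>0,\qquad\mbox{where }B_\epsilon(z_0):=\{x:\E|f(x)-f(z_0)|<\epsilon\}.\]
Fix such points $z_1,\ldots,z_k$, and fix $t>0$. For $\bn\in\mathbb{N}_0^k$ with sum $n$, define
\[H_\bn:=\Bigl(1+t\sum_jf(z_j)\Bigr)^{-\theta-n}\prod_jf(z_j)^{n_j},\qquad W_t(\bn):=\Gamma(\theta+n)\,\E H_\bn.\]
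We claim that, for all $i,j$,
\begin{equation}\label{eq:W}
W_t(\bn+e_i)\,W_t(\bn+e_j)\leq W_t(\bn)\,W_t(\bn+e_i+e_j).
\end{equation}

Let $\lambda_j^\epsilon:=\lambda(\cdot\mid B_\epsilon(z_j))$ and $g_\epsilon:=1+t\sum_jd\lambda_j^\epsilon/d\lambda$. Then $\tP(g_\epsilon)=1+t\sum_j\lambda_j^\epsilon(f)$, and $\lambda_j^\epsilon(f)\to f(z_j)$ in $L^1$ as $\epsilon\downarrow0$. Let $\xi=(\xi_1,\ldots,\xi_n)$ consist of independent random points, independent of $\tP$, of which $n_j$ have law $\lambda_j^\epsilon$. Put $H^\epsilon:=\tP(g_\epsilon)^{-\theta-n}\prod_if(\xi_i)$. By the definition of $B_\epsilon$, we have $H^\epsilon\to H_\bn$ in probability. Moreover,
\[\E H^\epsilon=\E\Bigl[\tP(g_\epsilon)^{-\theta-n}\prod_j\lambda_j^\epsilon(f)^{n_j}\Bigr]\longrightarrow\E H_\bn,\]
since the integrand in the middle is at most $t^{-n}$. Scheff\'e's lemma gives $\E|H^\epsilon-H_\bn|\to0$, and therefore
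\[w_{g_\epsilon}(\xi)=\Gamma(\theta+n)\,\E[H^\epsilon\mid\xi]\longrightarrow W_t(\bn)\qquad\mbox{in }L^1.\]
Take further independent points $\eta\sim\lambda_i^\epsilon$ and $\eta'\sim\lambda_j^\epsilon$. The law of $(\xi,\eta,\eta')$ is absolutely continuous with respect to $\lambda^{n+2}$. By Step 2, the inequality in \eqref{eq:star} for $g_\epsilon$ holds a.s.\ at this point. Each of its four factors converges in probability to the corresponding factor of \eqref{eq:W}, which proves the claim.

\medskip\noindent\textit{Step 4: necessity.}
The same induction as in Step 2 shows that $W_t>0$. By \eqref{eq:W}, the function $W_t$ is log-supermodular on $\mathbb{N}_0^k$ if $\theta>0$, and $W_t(\cdot+e_1)$ is if $\theta=0$.

If $\theta>0$, let $M$ be the law of $Gf(z)$. If $\theta=0$, let $M$ be the finite measure
\[M(A):=\int_0^\infty\E\bigl[f(z_1);\,sf(z)\in A\bigr]e^{-s}\,ds.\]
The integral $\int\prod_jy_j^{n_j}e^{-ty_j}M(dy)$ equals $W_t(\bn)/\Gamma(\theta)$ in the first case and $W_t(\bn+e_1)$ in the second. By Lemma \ref{lem:mtp}(a), the measure
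\[M_t:=\sum_{\bn}\delta_{\bn/t}\int\prod_j\frac{(ty_j)^{n_j}e^{-ty_j}}{n_j!}\,M(dy)\]
is \MTP. The weak law of large numbers for Poisson variables gives $M_t\to M$ weakly as $t\to\infty$. So $M$ is \MTP, which proves (a).

If $\theta=0$, take the image of $M$ under $\log$, multiply it by $e^{-u_1}$, and translate it by $r\one$. By Lemma \ref{lem:mtp}(c) and (d), the resulting measure
\[A\longmapsto\int_\R\PP\bigl(\log f(z)+c\one\in A\bigr)\exp(-e^{c-r})\,dc\]
is \MTP. It increases to $\Lambda_z$ as $r\to\infty$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
\textit{Step 1: if $\tau+n>1$, then $(U_{n+1,\tau})$ implies $(U_{n,\tau})$.}
Condition on $X_1,\ldots,X_{n-1}$, and put $t:=\tau+n-1>0$ and $c:=1-\alpha_n>0$. It suffices to show that an exchangeable sequence with
\[P_1\geq c\,\nu\qquad\mbox{and}\qquad(t+2)P_2\geq(t+1)P_1\]
satisfies $(t+1)P_1\geq t\nu$.

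On $L^2(\nu)$, define $Tg(x):=\E[g(X_2)\mid X_1=x]$, $Ng:=\nu(g)$, and
\[R:=(t+1)T-tN,\qquad S:=(t+2)T-(t+1)T^2.\]
These operators are self-adjoint and fix the constants. We must show that $R$ preserves positivity.

For bounded $g\geq0$, the hypothesis and the symmetry between $X_1$ and $X_2$ give
\[(t+2)\,\E[g(X_3)\mid X_1,X_2]\geq(t+1)\,Tg(X_2).\]
Conditioning on $X_1$ yields $Sg\geq0$. So $S$ is a self-adjoint Markov operator, and $\|S\|\leq1$. Checking separately on constants and on functions with mean zero, we find
\begin{equation}\label{eq:quadratic}
(t+2)R=(t+1)S+R^2.
\end{equation}

We have $\langle g,Tg\rangle=\E\tP(g)^2\geq0$. Also, $(T-cN)/(1-c)$ is a self-adjoint Markov operator, so $T$ has norm at most $1-c$ on functions with mean zero. Hence the spectrum of $R$ lies in $[0,t+1)$. By \eqref{eq:quadratic} and $\|S\|\leq1$, each spectral value $r$ satisfies $r(t+2-r)\leq t+1$, that is, $(r-1)(r-t-1)\geq0$. The spectrum of $R$ therefore lies in $[0,1]$.

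Put $K_0:=0$ and $K_{j+1}:=\bigl((t+1)S+K_j^2\bigr)/(t+2)$. Each $K_j$ preserves positivity. By \eqref{eq:quadratic}, $K_j=\kappa_j(R)$ for polynomials with $\kappa_0=0$ and
\[r-\kappa_{j+1}(r)=\frac{r^2-\kappa_j(r)^2}{t+2}.\]
By induction, $0\leq\kappa_j(r)\leq r$ and $r-\kappa_j(r)\leq(2/(t+2))^j$ on $[0,1]$. Thus $K_j\to R$ in norm, and $R$ preserves positivity. Applying this to the indicators of a countable generating algebra gives $(t+1)P_1\geq t\nu$ a.s.

\medskip\noindent\textit{Step 2.}
Let $\tau<\theta$. For infinitely many $m$ we have $\alpha_m\leq1/(\tau+m)$, and then \eqref{eq:recursion} implies $(U_{m,\tau})$. By Step 1, $(U_{n,\tau})$ holds for every $n$ with $\tau+n>1$. If $\theta$ is finite, let $\tau\uparrow\theta$. If $\theta=\infty$, take $n=1$ and let $\tau\to\infty$ to get $P_1=\nu$ a.s. Then $\E\tP(A)^2=\nu(A)^2$ for every Borel set $A$, so $\tP=\nu$ a.s.
\end{proof}

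\begin{remark}
For an MVPS we have $S=R$, and \eqref{eq:quadratic} reduces to the identity $R^2=R$ obtained in \cite{SS} from a similar comparison of the first three observations.
\end{remark}

The next lemma is a version for measures of the principle from \cite{Mur} mentioned in the introduction.

\begin{lemma}\label{lem:concave}
If $f>0$ and $\Lambda_z$ is \MTP, then $V_z:=\bigl(\log(f(z_j)/f(z_1))\bigr)_{j\leq k}$ is \MTP\ and log-concave.
\end{lemma}

\begin{proof}
We may assume $k\geq2$. We have $\Lambda_z(A)=\int\PP(V_z+c\one\in A)\,dc$. Multiplying $\Lambda_z$ by a continuous probability density in $u_1$ gives the law of $V_z+\zeta\one$, where $\zeta$ is independent and has that density. Letting $\zeta\to0$ shows that $V_z$ is \MTP.

Fix $\epsilon>0$ and put $F(a):=\Lambda_z(a+[-\epsilon,\epsilon]^k)$. This function is bounded, upper semicontinuous and invariant under translations along $\one$. It is log-supermodular by \eqref{eq:mtp}. Fix $a$, and let $\Phi(d):=F(a+d)F(a-d)$. Since $(a+d)\vee(a-d)=a+|d|$ and $(a+d)\wedge(a-d)=a-|d|$,
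\[\Phi(d)\leq\Phi(|d|)=\Phi\bigl(|d|-\tfrac12\|d\|_\infty\one\bigr).\]
The last argument has maximum norm at most $\frac12\|d\|_\infty$. Iterating and using upper semicontinuity, we get $\Phi(d)\leq\Phi(0)$. So $F$ is midpoint log-concave, and by upper semicontinuity it is log-concave.

Let $E$ be uniform on $[-\epsilon,\epsilon]^k$ and independent of $f$. Then $(2\epsilon)^{-k}F$ is a density of the convolution of $\Lambda_z$ with the law of $E$. In the coordinates $(u_1,u_2-u_1,\ldots,u_k-u_1)$, this shows that $(V_{z,j}+E_j-E_1)_{j\geq2}$ has the log-concave density $(2\epsilon)^{-k}F(0,\cdot)$. Let $\epsilon\downarrow0$ and apply (F2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
The sequence is a $0$-urn. By Theorem \ref{thm:main}(b) and Lemma \ref{lem:concave}, $V_z$ is \MTP\ and log-concave for a.e.\ $z$, hence for a dense set of $z$. Both properties pass to weak limits and $f$ is continuous, so they hold for every $z$. In particular, $\rho$ is finite.

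Write $u=\log f$. Lemma \ref{lem:mtp}(e), applied to $V_{(y,x,x')}$, gives
\[\rho(x,y)+\rho(y,x')-\rho(x,x')=2\operatorname{Cov}\bigl(u(x)-u(y),\,u(x')-u(y)\bigr)\geq0,\]
which proves (a).

The vector $Z:=(u(z_i)-u(z_{i-1}))_{1\leq i\leq m}$ is a linear image of $V_{(z_0,\ldots,z_m)}$, so it is log-concave. By (a),
\[\E\|Z\|_2^2\geq\sum_{i=1}^m\rho(z_{i-1},z_i)\geq\rho(z_0,z_m).\]
Now (b) follows from (F3).

If $\rho\equiv0$, the ratios $f(x)/f(y)$ are deterministic on a countable dense set. Then $f$ is deterministic, by continuity and $\lambda(f)=1$, and the sequence is i.i.d. So in (c) there are $x,y$ with $\rho(x,y)>0$. Divide the segment $[x,y]$ into $m$ equal parts, and let $Z^{(m)}$ be the corresponding vector of increments of $u$. If $f$ is $\beta$-H\"older on the segment for some $\beta>1/2$, then so is $u$, and $\|Z^{(m)}\|_2^2=O(m^{1-2\beta})\to0$. By (b) and Fatou's lemma, $\PP(\|Z^{(m)}\|_2\to0)\leq C\sqrt t$ for every $t>0$. This proves (c).
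\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
Suppose that $\theta:=\limsup(\alpha_n^{-1}-n)>-\infty$. By Theorem \ref{thm:weights}, $\theta$ is finite. By the same theorem, for an integer $N\geq0$ with $\theta+N>0$, the sequence $(X_{N+n})_{n\geq1}$ is a.s.\ a $(\theta+N)$-urn given $X_1,\ldots,X_N$. Its prior has density proportional to $\prod_{i\leq N}f(X_i)>0$ with respect to the original prior. It is therefore non-degenerate and carried by the same densities, which contradicts Theorem \ref{thm:rough}(c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Take $\lambda$ uniform, so that $f(j)=kp_j$ with $p_j:=\tP(\{j\})$. For a partition $D_1,\ldots,D_m$, let $\gamma$ be the product of the Gamma$(\theta\nu(D_l),1)$ laws. Under $\gamma$, the sum of the coordinates is Gamma$(\theta,1)$ and independent of the vector of proportions, which has the Dirichlet law in the statement.

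If the prior has the stated form, then $Gq$ has density $h$ with respect to $\gamma$. By Lemma \ref{lem:mtp}(a) and (c), every vector $Gf(z)$ is \MTP. Theorem \ref{thm:main}(a) shows that the sequence is a $\theta$-urn.

Conversely, consider a $\theta$-urn. Since $P_n(\{j\})\geq\theta\nu(\{j\})/(\theta+n)$, which is not summable, each color is a.s.\ observed. Hence $p_j>0$ a.s. The sequence is also a $0$-urn, so $\Lambda:=\Lambda_{(1,\ldots,k)}$ is \MTP. By Lemma \ref{lem:concave} and (F2), its support $K$ is convex, and $\Lambda$ has a density on the affine hull $A$ of $K$ that is positive and continuous on the relative interior of $K$.

Take $a$ in this relative interior, and consider the linear space $L:=A-a$, which contains $\one$. By Lemma \ref{lem:mtp}(f), $L$ contains $u\vee v$ and $u\wedge v$ for all small $u,v\in L$, and then for all $u,v\in L$ by scaling. Write $i\sim j$ if $u_i=u_j$ for every $u\in L$, and let $D_1,\ldots,D_m$ be the equivalence classes. If $i\not\sim j$, there is $u^{ij}\in L$ with $u^{ij}_i=1$ and $u^{ij}_j=0$. The vector $\one\wedge\bigwedge_{j\not\sim i}(u^{ij}\vee0)$ lies in $L$ and is the indicator of the class of $i$. So $L$ consists of all vectors that are constant on each $D_l$.

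It follows that $p_i/p_j$ is a.s.\ constant when $i\sim j$. Put $q_l:=\tP(D_l)$. For $j\in D_l$, the ratio $p_j/q_l$ is constant, and taking expectations gives $p_j=q_l\,\nu(\{j\}\mid D_l)$.

The law of $\log(Gp)$ has the positive continuous density $s^\theta e^{-s}/\Gamma(\theta)$ with respect to $\Lambda$, where $s=\sum_je^{u_j}$. Keeping one coordinate from each class is an affine bijection from $A$ to $\R^m$, and it sends $\log(Gp)$ to a translate of $\log(Gq)$. So $\log(Gq)$ has a Lebesgue density that is continuous on the interior $O$ of its support and zero elsewhere, and $O+\R\one=O$. By Theorem \ref{thm:main}(a) and Lemma \ref{lem:mtp}(c) and (f), this density is log-supermodular.

Changing variables and dividing by a product of one-dimensional densities, we obtain a log-supermodular density $h$ of $Gq$ with respect to $\gamma$. It is continuous on the open cone $\exp(O)$ and zero elsewhere. Under both laws, the sum of the coordinates is Gamma$(\theta,1)$ and independent of the proportions. Hence $h$ agrees a.e.\ with a function of the proportions, namely the density of $q$ with respect to the Dirichlet law. By continuity, $h(sy)=h(y)$ for all $s>0$ and all $y$.
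\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coupling}]
Given the couplings, taking expectations yields $(U_{n+1,\theta})$, since $\E(1-B)=(\theta+n)/(\theta+n+1)$.

Conversely, consider a $\theta$-urn. After conditioning on $X_1,\ldots,X_n$, we may assume $n=0$. We use a monotone coupling of the kind familiar for point processes \cite{GK}. Choose versions $P_m(x)$, $x\in\X^m$, of the predictive distributions that are symmetric in $x$, and put $\mu(x):=(\theta+m)P_m(x)$. By exchangeability and \eqref{eq:U}, a.s.\ $\mu(X_I)\leq\mu(X_J)$ for all finite index sets $I\subseteq J$.

We mark some of the indices $2,3,\ldots$, using independent uniform variables. Let $I_m$ be the set of indices marked up to time $m$, so that $I_1=\emptyset$. Mark $m+1$ with probability
\[\frac{d\mu(X_{I_m})}{d\mu(X_1,\ldots,X_m)}(X_{m+1})\in[0,1].\]
If $\mathcal{F}_m$ is generated by the observations and marks up to time $m$, then
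\[\PP(m+1\mbox{ is marked},\,X_{m+1}\in\cdot\mid\mathcal{F}_m)=\frac{\theta+|I_m|}{\theta+m}\,P_{|I_m|}(X_{I_m})(\cdot).\]
Multiplying these transition probabilities shows that, given $X_1$, the marks form a two-color P\'olya sequence with initial weights $\theta$ (marked) and $1$ (unmarked). It also shows that, given $X_1$, the marked observations are independent of the marks and have the original law of $(X_n)_{n\geq1}$.

The proportion of marked indices therefore converges to $1-B$, where $B\sim\textnormal{Beta}(1,\theta)$. The empirical measure of the marked observations converges weakly to some $Q\sim\Pi_0$, independent of $B$. Since the marked observations are part of the sample, passing to the limit in the empirical measures gives $\tP\geq(1-B)Q$. Given $X_1$, the measure $Q':=\tP$ has law $\Pi_1$, which completes the coupling.
\end{proof}

\end{document}
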